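# Can Heads Replace k? Sharp Thresholds for the Expressive Power of k-Maximum Inner Product Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Maximum Inner Product (k-MIP) attention scales graph transformers by letting each head read only the $k$ best keys of each query. Such transformers are known to approximate every full-attention transformer, but $k$ plays no role in that theorem. Since a layer with $h$ heads reads up to $hk$ nodes, one might expect that a small $k$ can always be offset by more heads. We show that it cannot. For every fixed $h\ge2$, k-MIP transformers with $L$ layers and unrestricted width approximate all full-attention transformers on $N$ nodes in $L^p$ if and only if
$$N\le k(3^L-1)+1 .$$
The threshold does not depend on $h$. For one layer and $N$ above the threshold, reaching error $\varepsilon$ takes $\Theta(\log\log(1/\varepsilon))$ heads. Uniform approximation, with any number of heads and layers, is possible if and only if $N\le2k$. The lower bounds rest on a Ramsey argument, which finds inputs of positive measure on which all heads together behave like message passing on a cycle.

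## 1 Introduction

Graph transformers let any two nodes exchange information, and the usual implementation pays for this with quadratic memory. De Schouwer, Sáez de Ocáriz Borde and Dong (2026) avoid this cost with k-MIP attention, which they integrate into GraphGPS (Rampášek et al., 2022). Their Theorem 2 states that k-MIP transformers approximate any full-attention transformer in $L^p$.

That theorem places no bound on depth, and its proof uses only the hardmax limit of attention. It therefore reads the same for every $k$. In a model of given depth, the natural measure of capacity is the product $hk$: after $L$ layers, a node can have collected features from $(hk+1)^L$ nodes. By this count, sixty heads with $k=1$ are as good as four heads with $k=15$, and more flexible. We ask whether heads can really replace $k$.

Our contributions are as follows.

- We determine the exact range of $N$, $k$ and $L$ in which k-MIP transformers with $h\ge2$ heads are universal (Theorem 1). No head after the second enlarges this range.
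- For one layer, we determine how fast the number of heads must grow with the precision when $k$ is too small (Theorem 2).
- We show that if $3^Lk\ll N$, every model errs by almost $1/2$ in averaging the node features, on a set of positive measure. We also find the exact threshold for uniform approximation (Theorem 3).
- We show that random node features do not move the threshold, and neither does message passing on a cycle. Encoding the node index does (Section 4.3).

## 2 Related work

### 2.1 Top-k and hard attention

Top-$k$ attention goes back to Zhao et al. (2019). The approximation theorem of De Schouwer et al. adapts that of Yun et al. (2020a), whose number of attention layers grows with the precision. Kim et al. (2023) reduced the number of attention layers in such constructions to $2N$. Kajitsuka and Sato (2024) proved that one softmax layer between two feed-forward networks is already universal, whereas one hardmax layer cannot be a contextual mapping. Yun et al. (2020b) treat fixed sparsity patterns with positional embeddings. Our construction follows the quantize-and-memorize scheme of these papers, and it grows windows in the manner of pointer doubling, which Sanford et al. (2024) used for transformers.

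Hahn (2020) proved lower bounds for hard attention by restricting the input. Ding (2026) obtained average-case lower bounds for multi-layer top-$k$ attention from a top-$k$ switching lemma. Any lower bound that allows the model to know token positions must weaken as $h$ grows, since $\lceil N/k\rceil$ heads can then read the whole input. Our threshold concerns the graph setting, where positions are not given, and it is independent of $h$.

### 2.2 Order invariance

Using Ramsey's theorem to reduce an arbitrary algorithm to a comparison-based one is a classical idea in parallel and distributed computing (Meyer auf der Heide and Wigderson, 1987; Frederickson and Lynch, 1987; Naor and Stockmeyer, 1995). Lemma 1 below is an instance of it. Neighbourhoods whose radius triples in each round are familiar from locality arguments in logic (Libkin, 2004). For transformers, van Doornmalen et al. (2026) use the hypergraph Ramsey theorem in their study of recognizing ordered bit strings. Our new ingredient is Lemma 2, which gives the exact reach of comparison-based top-$k$ selection.

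**Table 1:** When k-MIP transformers approximate all full-attention transformers on $N$ nodes.

| Setting | Necessary and sufficient condition | Result |
|---|---|---|
| $L^p$, node indices given, $h$ heads, $L$ layers | $N\le(hk+1)^L$ | Proposition 4 |
| $L^p$, no encodings, $h\ge2$ heads, $L$ layers | $N\le k(3^L-1)+1$ | Theorem 1 |
| Uniform, no encodings, any heads and layers | $N\le2k$ | Theorem 3 |

## 3 Setting

Throughout, $1\le k\le N$, $L\ge1$, $d\ge1$ and $1\le p<\infty$. Inputs are matrices $X\in\Omega=[0,1]^{N\times d}$ with rows $x_1,\dots,x_N$. A k-MIP attention layer with $h$ heads of dimension $m$ maps $Z\in\mathbb R^{N\times D}$ to
$$\sum_{\alpha=1}^h\operatorname{softmax}\Big(\tfrac1{\sqrt m}\operatorname{top}_k\big(ZW_Q^\alpha(ZW_K^\alpha)^\top\big)\Big)ZW_V^\alpha W_O^\alpha ,$$
where $\operatorname{top}_k$ keeps exactly $k$ largest entries of each row and sets the others to $-\infty$. A *block* is such a layer followed by a two-layer ReLU MLP, each with a residual connection.

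Ties are resolved first by a fixed Borel total preorder on $\mathbb R^D$, applied to the rows of $Z$, and then in favour of the lower node index. The lexicographic order makes the layer permutation-equivariant, and the trivial preorder gives tie-breaking by index. Our results hold for every such rule.

**Definition 1 (Class $\mathcal T(h,k,L)$).** A model in $\mathcal T(h,k,L)$ consists of a row-wise ReLU network $\mathbb R^d\to\mathbb R^D$, then $L$ blocks with $h$ heads each, then a row-wise ReLU network $\mathbb R^D\to\mathbb R^d$. The dimensions $D$ and $m$ and the sizes of all ReLU networks are unrestricted.

This class contains the $L$-block, $h$-head transformers of De Schouwer et al., so our lower bounds apply to those as well.

**Definition 2 (Universality).** A class is *$L^p$-universal* if, for every full-attention transformer $T_{\rm full}$ on $\mathbb R^{N\times d}$ and every $\varepsilon>0$, it contains a model $T$ with
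$$\|T-T_{\rm full}\|_{L^p}=\Big(\int_\Omega\|T(X)-T_{\rm full}(X)\|_p^p\,dX\Big)^{1/p}<\varepsilon .$$
It is *uniformly universal* if the same holds for the error $\sup_{X\in\Omega}\|T(X)-T_{\rm full}(X)\|_\infty$. Matrix norms are entrywise.

Our universality proofs apply to all continuous permutation-equivariant targets. Our lower bounds use only the target
$$\operatorname{Avg}(X)_i=x_i+\frac1N\sum_{j=1}^Nx_j ,$$
which is a single full-attention block with $W_Q=0$ and zero MLP.

## 4 Expressive power

### 4.1 The exact threshold

**Theorem 1.** *Let $h\ge2$. The class $\mathcal T(h,k,L)$ is $L^p$-universal if and only if $N\le k(3^L-1)+1$. Moreover:*

1. *If the inequality holds and $h\ge4$, heads of dimension $m=2$ suffice.*
2. *If it fails, there is $c=c(N,h,k,L)>0$ such that $\|T-\operatorname{Avg}\|_{L^p}\ge c$ for all $T\in\mathcal T(h,k,L)$.*

The proof is in Appendices A and B.

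**Where the 3 comes from.** Arrange the nodes on a cycle according to their features, and suppose each node knows the nodes within distance $r$. With one head, a node can find the $k$ nodes whose windows begin just after its own ends. With a second head it can do the same on the other side. Its radius becomes $3r+k$. To do better, it would have to select a node from the middle of a long stretch that it knows nothing about. On the inputs supplied by Ramsey's theorem, every head ranks such a stretch monotonically, so it selects only from the ends.

**One more key is not matched by any number of heads.** Take $N=(k+1)(3^L-1)+1$ and any $h\ge2$. Some model in $\mathcal T(2,k+1,L)$ is within $c/2$ of $\operatorname{Avg}$. That model is at distance at least $c/2$ from all of $\mathcal T(h,k,L)$.

When $k$ is too small, the number of heads must therefore grow with the precision. For one layer we can say how fast.

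**Theorem 2.** *Fix $N\ge2k+2$, $d$ and $p$. As $\varepsilon\to0$, the least $h$ for which some $T\in\mathcal T(h,k,1)$ satisfies $\|T-\operatorname{Avg}\|_{L^p}\le\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$.*

The proof is in Appendix C. For $N=2k+1$, two heads suffice at every precision.

### 4.2 Worst-case error

The constant $c$ in Theorem 1 is small because the bad inputs can be rare. The worst-case error stays large however many heads are used.

**Theorem 3.**

1. *For every $h$ and every $T\in\mathcal T(h,k,L)$,*
$$\operatorname*{ess\,sup}_{X\in\Omega}\|T(X)-\operatorname{Avg}(X)\|_\infty\ge\frac12-\frac{3^Lk}{N}.$$
2. *The class $\bigcup_{h,L}\mathcal T(h,k,L)$ is uniformly universal if and only if $N\le2k$. For $N>2k$, its uniform distance from $\operatorname{Avg}$ is exactly $\frac12-\frac kN$.*

The proof is in Appendix D. Part 1 ignores null sets, so it does not rely on repeated features. Part 2 includes inputs with repeated features, which are common in graphs with categorical labels. It shows that the $L^p$ norm in the theorem of De Schouwer et al. cannot be replaced by the uniform norm unless each head keeps at least half of the keys.

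### 4.3 Encodings and GraphGPS

**Random features do not help.** Theorem 1 holds for every $d$, and its lower bound uses only the first output coordinate. Appending independent uniform random features to the nodes therefore leaves the threshold unchanged, although it makes all nodes distinct almost surely.

**Node indices do help.** The next statement is the standard counting argument, which we include for contrast.

**Proposition 4.** *If node $i$ also receives the number $i$ as input, then $\mathcal T(h,k,L)$ is $L^p$-universal if and only if $N\le(hk+1)^L$.*

For example, take $N=569{,}000$, $h=4$ and $L=7$, the sizes in the London experiment of De Schouwer et al. The smallest values of $k$ allowed by the three rows of Table 1 are $2$, $261$ and $284{,}500$.

**Message passing need not help.** GPS+k-MIP adds a message-passing module to each block. As in De Schouwer et al., we omit batch normalization. A node update depends on the node, its in-neighbours and its incoming edges. An edge update depends on the edge and its endpoints.

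**Corollary 5.** *The lower bounds in Theorem 1(2) and Theorem 3(1) also hold for GPS+k-MIP on the cycle $C_N$ with identical edge features.*

A permutation-equivariant encoding of the adjacency matrix is constant on the nodes of a cycle and on its edges, so such encodings are covered. Both statements are proved in Appendix E.

## 5 Conclusion

Heads and keys are interchangeable when nodes know their indices. Otherwise they are different resources. With at least two heads, the largest number of nodes on which an $L$-layer k-MIP transformer is universal is exactly $k(3^L-1)+1$. Tripling $k$ saves about one layer, and adding heads saves none.

**Limitations.** Our constant $c$ comes from hypergraph Ramsey numbers, and we do not determine its order for $L\ge2$. By Theorem 2, the true error is doubly exponentially small in $h$ once $h$ is large in terms of $N$. Theorem 1 therefore concerns approximation to arbitrary precision, and does not say that heads are useless on typical inputs. The constructions use very wide MLPs and exact arithmetic, and say nothing about training. We do not determine the exact threshold for $h=1$. Finally, the lower bounds need exactly $k$ keys to be kept: a variant that keeps all tied keys computes $\operatorname{Avg}$ in one layer.

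## A The locality lemma

Fix $T\in\mathcal T(h,k,L)$. Write $[n]=\{1,\dots,n\}$, and set
$$r_0=0,\qquad r_{l+1}=3r_l+k,\qquad\text{so that}\qquad 2r_l=k(3^l-1).$$

### A.1 Views and types

Let $g\in\{1,2\}$, and attach a token $z_{b,t}\in[0,1]^d$ to each *name* $(b,t)\in[g]\times[M]$. We call $b$ the *group* of the name. The *type* of a tuple of names records the group of each entry and, for each pair of entries, whether their $t$-coordinates satisfy $<$, $=$ or $>$.

A *level-$0$ view* is a name. A *level-$(l+1)$ view* consists of one level-$l$ view, called the query, followed by a list of $k$ level-$l$ views for each head. Written out, a level-$l$ view is a tuple of $(hk+1)^l$ names. Its first entry is its *root*.

Every view has a *state* in $\mathbb R^D$. At level $0$, it is the image of the token under the input network. At level $l+1$, it is obtained by applying block $l+1$ to the state of the query, with each head attending to the states of its $k$ listed views. This is defined whether or not the listed views would actually be selected.

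For a head $\alpha$ of block $l+1$ and level-$l$ views $U,U',U''$, we say that $U$ *prefers* $U'$ to $U''$ if $U'$ has the higher score for the query $U$, or has the same score and wins the tie-break. Here the $t$-coordinate of the root stands in for the node index.

An *admissible input* is a sequence of names $(b_i,t_i)_{i\in[N]}$ such that $t_1<\dots<t_N$ and $b_1\le\dots\le b_N$, and in which every group occurs. Run $T$ on the corresponding tokens. Let $V_0(i)=(b_i,t_i)$. Let $V_{l+1}(i)$ consist of $V_l(i)$ followed, for each head, by the views $V_l(j)$ of the selected nodes in order of preference. By induction, the state of $V_l(i)$ is the feature vector of node $i$ after $l$ blocks. In particular, $V_L(i)$ determines the output at node $i$.

### A.2 Preliminary lemma

We use Ramsey's theorem (1930): for all $n,C,s$ there is an $M$ such that every $C$-colouring of the $n$-subsets of $[M]$ has a set of size $s$ whose $n$-subsets all have the same colour.

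**Lemma 1.** *There is $M=M(N,h,k,L)$ with the following property. For every $T$ and every choice of tokens, there is $H\subseteq[M]$ of size $2N$ such that, for views with entries in $[g]\times H$, whether $U$ prefers $U'$ to $U''$ depends only on the level, the head and the type of $(U,U',U'')$.*

*Proof.* Let $n=3(hk+1)^L$. Colour an $n$-set $S\subseteq[M]$ by the table of all preferences among views with entries in $[g]\times S$, where each $t$-coordinate is recorded by its rank in $S$. The number of colours is bounded in terms of $h,k,L$. For $M$ large enough there is a monochromatic set of size $2N+n$. Let $H$ consist of its $2N$ smallest elements.

A triple of views over $[g]\times H$ uses at most $n$ distinct $t$-coordinates. Complete these to an $n$-set using elements of the monochromatic set above $H$. The groups and ranks of the entries in this $n$-set are determined by the type of the triple. The preference can therefore be read from the common colour. ∎

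### A.3 The reach of top-k selection

The *cuts* of an admissible input are the last positions of its $g$ groups, so $N$ is always a cut. For a node $i$ and $r\ge0$, consider the positions
$$i+s\quad(-r\le s\le r),\qquad\qquad a+s\quad(a\text{ a cut},\ -r<s\le r),$$
all taken modulo $N$. Let $R_r(i)\subseteq[N]$ be the set of these positions. Let $\tau_r(i)$ be the tuple of the names at these positions, listed in the order above and with repetitions. We refer to the coordinates of this tuple as *slots*.

**Lemma 2.** *Let $H$ be as in Lemma 1, and let $l\le L$. For every admissible input with names in $[g]\times H$ and every node $i$, the view $V_l(i)$ is obtained by reading a list of slots of $\tau_{r_l}(i)$. This list depends on the input and on $i$ only through the type of $\tau_{r_l}(i)$.*

*Proof.* For $l=0$ we have $V_0(i)=\tau_0(i)$. Assume the claim for $l$, write $r=r_l$, and fix a node $i$ and a head of block $l+1$.

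**Step 1: every selected node lies in $R_{2r+k}(i)$.** Let $j\notin R_{2r+k}(i)$, and put $I=[j-k-r,\ j+k+r]$. Let $a^-<j\le a^+$ be the neighbouring cuts, with $a^-=0$ if $j$ is in the first group. Then $a^-+2r+k<j\le a^+-2r-k$, so $I$ lies inside one group and does not wrap around. Also $I\cap R_r(i)=\emptyset$, since otherwise $j\in R_{2r+k}(i)$.

For $j-k\le u<j+k$, consider the tuple $\big(\tau_r(i),\tau_r(u),\tau_r(u+1)\big)$. Its slots are of two kinds:

- slots whose position does not depend on $u$ and lies in $R_r(i)$, hence before all of $I$ or after all of $I$;
- slots whose position is $u$ plus a constant and lies in $I$.

The type of this tuple is therefore independent of $u$. By the induction hypothesis, so is the type of $\big(V_l(i),V_l(u),V_l(u+1)\big)$. By Lemma 1, either $i$ prefers $u$ to $u+1$ for all these $u$, or it prefers $u+1$ to $u$ for all of them. The preferences of $i$ form a linear order on the nodes. Hence $j$ is beaten by all of $j-k,\dots,j-1$ or by all of $j+1,\dots,j+k$, and it is not selected.

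**Step 2: the type determines the selection.** Call the positions listed in $\tau_{2r+k}(i)$ the *candidates*. They include $i$. For each candidate $j$, the tuple $\tau_r(j)$ occupies a fixed list of slots of $\tau_{3r+k}(i)$. The type of $\tau_{3r+k}(i)$ therefore determines:

- which candidates coincide;
- the slots that make up $V_l(j)$ for each candidate $j$, by the induction hypothesis;
- the preferences of $i$ among the candidates, by Lemma 1.

By Step 1, the $k$ best nodes are the $k$ best distinct candidates. This holds for every head, so the type of $\tau_{3r+k}(i)=\tau_{r_{l+1}}(i)$ determines the slots that make up $V_{l+1}(i)$. ∎

## B Proof of Theorem 1

### B.1 Necessity

For any $X\in\Omega$, define the *trace* of node 1 in the same way as $V_L(1)$, with node indices in place of names. It is a tuple of $(hk+1)^L$ indices.

**Lemma 3.** *Suppose the trace of node 1 omits some node on a set $E\subseteq\Omega$ of volume at least $v>0$. Then*
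$$\|T-\operatorname{Avg}\|_{L^p}\ge\frac{\delta^2}{8N},\qquad\text{where }\ \delta=v\,N^{-(hk+1)^L}.$$

*Proof.* The trace is constant on some $E'\subseteq E$ of volume at least $\delta$. Let $j$ be a node that it omits, and note that $j\ne1$. Evaluating the model along this fixed trace gives a function $\psi$ on $\Omega$ that does not depend on $x_j$ and equals $T(X)_{11}$ on $E'$.

The entry $\operatorname{Avg}(X)_{11}$ is affine in $X_{j1}$ with slope $1/N$. By Fubini's theorem, the set where $|\psi(X)-\operatorname{Avg}(X)_{11}|<\delta/(4N)$ has volume at most $\delta/2$. So the error is at least $\delta/(4N)$ on a set of volume at least $\delta/2$. This bounds the $L^1$ error in one entry, and hence the $L^p$ error. ∎

Now let $N>2r_L+1$, and let $E$ be the set of inputs on which the trace of node 1 omits a node. Take $g=1$ and draw $M$ tokens independently and uniformly, with $M$ from Lemma 1.

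The only cut is $N$, so $R_{r_L}(1)$ consists of the $2r_L+1<N$ positions $1-r_L,\dots,1+r_L$ modulo $N$. By Lemmas 1 and 2, every draw has an admissible input that lies in $E$. There are at most $M^N$ admissible inputs, and each is uniformly distributed on $\Omega$. A union bound gives $\operatorname{vol}(E)\ge M^{-N}$. Since $M$ does not depend on $T$, Lemma 3 proves part 2.

### B.2 Sufficiency

Any map from a finite subset of $\mathbb R^D$ to $\mathbb R^D$ is realized by a two-layer ReLU MLP, with or without a residual connection. Indeed, one can project the set injectively onto a line and interpolate piecewise linearly.

**Lemma 4.** *Let $W$ and $W'$ be finite sets of labels, and let $D=1+h(2m+1)$. Suppose we are given scores $\sigma_\alpha(w,w')=q_\alpha(w)\cdot\kappa_\alpha(w')$ with $q_\alpha,\kappa_\alpha:W\to\mathbb R^m$, and an update rule $F(w,S_1,\dots,S_h)\in W'$ defined for $w\in W$ and $k$-subsets $S_\alpha\subseteq W$. Then there is an injection $e:W\to\mathbb R^D$ with the following property. For every $e':W'\to\mathbb R^D$, some block maps*
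$$\big(e(w_i)\big)_{i\in[N]}\ \longmapsto\ \big(e'(F(w_i,S_{i1},\dots,S_{ih}))\big)_{i\in[N]}$$
*whenever no row of scores has a tie. Here $S_{i\alpha}$ is the set of labels of the $k$ best nodes for query $i$ in head $\alpha$.*

*Proof.* Let $e(w)$ consist of a scalar $\nu(w)$, all the vectors $q_\alpha(w)$ and $\kappa_\alpha(w)$, and $h$ zeros. Head $\alpha$ uses $\nu$ as its value and writes its output into the $\alpha$-th zero coordinate.

If the query is $w$ and the selected set is $S$, this output is $\sum_{w'\in S}\lambda_{w'}\nu(w')$, where the weights $\lambda_{w'}$ are positive and do not depend on $\nu$. For fixed $w$ and $\alpha$, different sets $S$ give different linear forms in $\nu$, because their supports differ. Choose $\nu\in\mathbb R^W$ outside finitely many hyperplanes, so that $\nu$ is injective and these forms take different values. The row after the attention layer then determines $(w,S_1,\dots,S_h)$, and the MLP interpolates $e'\circ F$. ∎

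**Quantization.** Let $f$ be continuous and permutation-equivariant, with entries bounded by $B$ on $\Omega$. Divide $[0,1]^d$ into $Q=n^d$ cubes of side $1/n$, numbered lexicographically by $[Q]$. Shrink the cubes concentrically, removing total volume at most $1/n$. Call $X$ *good* if its rows lie in distinct shrunken cubes. The other inputs have volume at most $N/n+N^2/Q$.

On the shrunken cubes, a sum of piecewise linear staircases in the coordinates computes the cube number exactly. The input network can therefore apply any function of that number.

Suppose that, on good inputs, the final label of each node determines its own cube and the set of all occupied cubes. Let $\hat X$ be the matrix of cube centres. By equivariance, the label of node $i$ determines $f(\hat X)_i$. Let the output network interpolate these values and clip its result to $[-B,B]$. With $\omega$ the modulus of continuity of $f$ in the maximum norm,
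$$\|T-f\|_{L^p}^p\le Nd\,\Big(\omega(1/n)^p+(2B)^p\big(N/n+N^2/Q\big)\Big).\tag{1}$$
This tends to $0$ as $n\to\infty$. It remains to produce such labels.

**Two heads.** For the analysis, number the nodes of a good input so that their cube numbers are $c_1<\dots<c_N$, and read indices modulo $N$. The label of node $i$ after $l$ blocks will be the window
$$w_l(i)=(c_{i-r_l},\dots,c_{i+r_l}).$$
Write $\operatorname{first}(w)$ and $\operatorname{last}(w)$ for the end entries of a window, and define
$$\sigma_+(w,w')=-\big((\operatorname{first}(w')-\operatorname{last}(w)-1)\bmod Q\big),$$
$$\sigma_-(w,w')=-\big((\operatorname{first}(w)-\operatorname{last}(w')-1)\bmod Q\big).$$
Each is an inner product in $\mathbb R^Q$, with a one-hot query.

Let $r=r_l$. The numbers $\operatorname{first}(w_l(j))=c_{j-r}$ run through each occupied cube once, so there are no ties. For query $i$, the score $\sigma_+$ ranks these numbers in cyclic order, starting just after $c_{i+r}$. Its $s$-th best node is therefore $i+2r+s$, with window $(c_{i+r+s},\dots,c_{i+3r+s})$.

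The set of the $k$ selected windows can be sorted by $\sigma_+$, and it then yields $c_{i+r+1},\dots,c_{i+3r+k}$. Symmetrically, $\sigma_-$ yields $c_{i-3r-k},\dots,c_{i-r-1}$. So $w_{l+1}(i)$ is a function of $w_l(i)$ and the two selected sets, and Lemma 4 implements the step.

If $N\le2r_L+1$, then $w_L(i)$ contains every occupied cube and has $c_i$ at its centre, as required. Any further heads are given zero output weights.

**Four heads of dimension two.** Write $y=\operatorname{last}(w)$ and $y'=\operatorname{first}(w')$. Replace $\sigma_+$ by the two scores
$$-y'\qquad\text{and}\qquad\big(y'-y-\tfrac12\big)4^{-y'}=\big(1,\ y+\tfrac12\big)\cdot\big(y'4^{-y'},\ -4^{-y'}\big).$$
The second score is positive and strictly decreasing on the integers $y'>y$. It is negative and strictly increasing on the integers $y'\le y$. So it has no ties, and it selects the $k$ smallest values above $y$, or all of them if there are fewer than $k$. The first score selects the $k$ smallest values overall.

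The union of the two selections contains the $k$ cyclic successors of $y$. They are recovered as its $k$ best elements under $\sigma_+$. The reflection $c\mapsto Q+1-c$ handles $\sigma_-$. This proves part 1 and completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

**Lower bound.** Let $T\in\mathcal T(h,k,1)$ and $M=N^{2^h}$, and draw tokens $z_0,\dots,z_M$ independently and uniformly. For the query $z_0$, each head orders $z_1,\dots,z_M$ linearly.

Any sequence of $n^2$ distinct elements of a linear order has a monotone subsequence of length $n$ (Erdős and Szekeres, 1935). Applying this once per head gives indices $t_2<\dots<t_N$ along which all $h$ orders are monotone. On the input $(z_0,z_{t_2},\dots,z_{t_N})$, node 1 can select only the nodes $1,\dots,k+1$ and $N-k+1,\dots,N$. It therefore omits node $k+2$.

As in Appendix B.1, the inputs with an omitted node have volume at least $M^{-N}$. Lemma 3 gives
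$$\varepsilon\ge\frac1{8N}\,N^{-2(N2^h+hk+1)},$$
and hence $h\ge\log_2\log_2(1/\varepsilon)-O(1)$.

**Upper bound.** We use the following theorem of Hajnal and Spencer (Spencer, 1971). For fixed $N$, there is a family of $O(\log\log Q)$ linear orders on $[Q]$ such that every element of every $N$-subset is the maximum of that subset in at least one of the orders.

Quantize as in Appendix B.2. Use one head per order, scoring each node by the rank of its cube. On a good input, every node is selected by some head. By Lemma 4, one block then gives each node the set of all occupied cubes. Since $\operatorname{Avg}$ is Lipschitz, (1) shows that $Q=\varepsilon^{-O(1)}$ suffices. ∎

## D Proof of Theorem 3

### D.1 Part 1

Let $r=r_L$ and $\beta=N-4r-1$. Since $4r+1\le2\cdot3^Lk$, the claim is trivial unless $\beta>0$. Fix $0<\eta<\frac12$ and take $g=2$. Draw all tokens independently: those of group 1 uniformly from $[0,\eta]^d$, and those of group 2 uniformly from $[1-\eta,1]^d$.

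There are finitely many admissible inputs, and each has an absolutely continuous law. Almost surely, the error of $T$ on each of them is therefore at most the essential supremum. Fix such a draw, and let $H$ be given by Lemma 1.

Split the first $N+\beta$ elements of $H$ into six consecutive runs, of sizes
$$\underbrace{r+1,\quad\beta,\quad r}_{\text{group 1}},\qquad\underbrace{r,\quad\beta,\quad r}_{\text{group 2}} .$$
Let $X$ be the admissible input that omits the first run of size $\beta$, and let $X'$ omit the second. In both inputs, $\tau_r(1)$ is the same tuple of names, drawn from the other four runs. By Lemma 2, node 1 has the same view in both, so $T(X)_1=T(X')_1$.

The two inputs have the same first row. Their numbers of group-2 tokens differ by $\beta$, so their averages differ by at least $\beta/N-2\eta$ in each coordinate. On one of them the error is at least
$$\frac{\beta}{2N}-\eta\ \ge\ \frac12-\frac{3^Lk}N-\eta .$$
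Let $\eta\to0$. ∎

### D.2 Part 2

**Lower bound for $N>2k$.** Let $X$ and $X'$ both begin with $k$ rows $\mathbf 0$ followed by $k$ rows $\mathbf 1$. Let the remaining rows be $\mathbf 0$ in $X$ and $\mathbf 1$ in $X'$.

We claim that, in every layer, the state of a node is the same function of its input row in both runs. This holds after the input network. If it holds before a block, then each node $j>2k$ has the same state as $k$ nodes of lower index, so it is never selected. All selections are thus made among the first $2k$ nodes, on which the runs agree, and the claim holds after the block.

Hence $T(X)_1=T(X')_1$. The averages differ by $(N-2k)/N$, so the error on one of the two inputs is at least $\frac12-\frac kN$.

**Top-$k$ means.** For a ReLU network $\varphi:\mathbb R^d\to\mathbb R$, let $\mu_\varphi(X)$ be the mean of the $k$ largest values among $\varphi(x_1),\dots,\varphi(x_N)$. This function is continuous and permutation-invariant. A head with constant query, score $\eta\varphi(x_j)$ and value $\varphi(x_j)$ converges to $\mu_\varphi$ uniformly as $\eta\downarrow0$. Tie-breaking does not matter, since equal scores carry equal values.

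**Matching upper bound for $N>2k$.** In each coordinate, two such heads approximate the sum of the $k$ largest entries and the sum of the $k$ smallest. Estimate each of the other $N-2k$ entries by $\frac12$. As $\eta\to0$, the uniform error in the average tends to at most $(N-2k)/(2N)$.

**Universality for $N\le2k$.** Suppose $\mu_\varphi(X)=\mu_\varphi(X')$ for all $\varphi$. Choose $\varphi$ equal to $1$ at a point $z$ and to $0$ at all other rows of $X$ and $X'$. This shows that the multiplicities of $z$ in $X$ and $X'$ agree after truncation at $k$.

If at most one point has multiplicity at least $k$, its multiplicity is determined by the total $N$. If two points do, then $N=2k$ and both multiplicities equal $k$. In either case, $X$ and $X'$ have the same multiset of rows.

Now consider the algebra generated by the constants, the coordinates of $x_1$ and the functions $\mu_\varphi$. It separates any two inputs that do not differ by a permutation fixing node 1. For continuous equivariant $f$, the row $f(X)_1$ is invariant under those permutations. By the Stone–Weierstrass theorem on the quotient space, $f(X)_1$ is a uniform limit of polynomials in $x_1$ and finitely many $\mu_\varphi$. By equivariance, the same polynomials serve for every row.

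One attention layer approximates these $\mu_\varphi$, and the output network approximates the polynomial uniformly on a compact set. ∎

## E Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* If $N>(hk+1)^L$, the trace of node 1 omits a node on every input. The proof of Lemma 3 is unaffected by index encodings, and we apply it with $v=1$.

Conversely, quantize as in Appendix B.2, keep the given numbering of the nodes, and put $n_l=(hk+1)^l$. The label of node $i$ after $l$ blocks will be $(i,c_i,\dots,c_{i+n_l-1})$, with indices modulo $N$. Let head $\alpha$ assign distinct scores that depend only on the node indices, with the highest going to the nodes $i+sn_l$ for $(\alpha-1)k<s\le\alpha k$. The selected labels and the label of $i$ determine the next label, so Lemma 4 implements the step. If $n_L\ge N$, the final label contains all occupied cubes, and (1) applies. ∎

*Proof of Corollary 5.* Number the nodes along the cycle. Extend each level-$(l+1)$ view by two more level-$l$ views, which in a run are $V_l(i-1)$ and $V_l(i+1)$. By induction, the view of a node determines its state and the states of its two incoming edges. Lemmas 1 and 3 then hold with $hk+3$ in place of $hk+1$.

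In Lemma 2, Step 1 is unchanged. In Step 2, the neighbours $i\pm1$ are candidates in fixed slots, because $2r+k\ge1$. So Lemma 2 also holds, with the same radii. The arguments of Appendices B.1 and D.1 use only these three lemmas. ∎
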